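# The approximation threshold for all-root spanning tree costs on graphs of small diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaibel asked how hard it is to choose a spanning tree when every vertex, acting as a root, charges its own arc costs for the orientation it induces. A recent note proves NP-completeness for costs in {1, 2, 3} on graphs of diameter at most four. We determine how far this hardness extends on graphs of small diameter. Every approximation ratio below 3/2 is NP-hard, already at diameter two. Every ratio above 3/2 is attainable in polynomial time when the diameter is sublinear in the number of vertices. For costs in [1, Δ], with Δ ≥ 2 a fixed integer, the threshold is (Δ+3)/4. Martin's linear formulation, which motivated the question, misses this threshold: its asymptotic integrality gap on the same graphs is exactly (Δ+1)/2. Without a diameter restriction, we place the threshold between (Δ+3)/4 and (Δ+1)/2.

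## 1 Problem and results

An instance consists of a connected simple graph G = (V, E) with N ≥ 2 vertices and, for each r ∈ V, a rational cost vector c_r on the two orientations of every edge. Write T^r for a spanning tree T with all its edges directed away from r. The task is to minimize

$$F(T)=\sum_{r\in V}\ \sum_{a\in T^r}c_r(a).\tag{1}$$

Let OPT be the minimum. Kaibel [2] posed this problem because it is integer optimization over Martin's formulation [3]:

$$z_r(u,v)+z_r(v,u)=x_{uv},\qquad z_r\ge 0,\qquad \sum_u z_r(u,v)=\begin{cases}0&v=r,\\1&v\ne r.\end{cases}\tag{2}$$

Let LP be the minimum of Σ_r c_r·z_r over the real solutions of (2).

The note [1] proves NP-completeness for costs in {0, 1, 2} and, by a shift, for costs in {1, 2, 3}. Its graphs have diameter at most four. For the shifted costs, it guarantees a separation of one unit in an objective of order N², so it does not exclude an approximation scheme. On the other side, every spanning tree is a 3-approximation. Our main result locates the boundary.

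Throughout, Δ ≥ 2 is a fixed integer and 0 < ε < 1/4 is fixed.

**Theorem 1.**

(a) *For graphs of diameter two with costs in {1, Δ}, it is NP-hard to distinguish*

$$\mathrm{OPT}=N(N-1)\qquad\text{from}\qquad \mathrm{OPT}>\Big(\frac{\Delta+3}{4}-\varepsilon\Big)N(N-1).$$

(b) *For graphs of diameter D with costs in [1, Δ], a polynomial-time algorithm has approximation ratio at most*

$$\frac{\Delta+3}{4}+7(\Delta-1)\sqrt{D/N}.$$

Consider the graphs of diameter at most d(N), where 2 ≤ d(N) = o(N). Bounded values of N can be handled by enumeration. So, unless P = NP, the approximation threshold on this class is exactly (Δ+3)/4. For the costs {1, 2, 3} of [1], it is 3/2.

Long graphs cannot raise the hardness to the trivial ratio Δ.

**Theorem 2.** *On all connected graphs with costs in [1, Δ], the ratio (Δ+1)/2 + ε is attainable in polynomial time.*

The ratio in Theorem 1(b) cannot be obtained by comparing a tree with the relaxation (2).

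**Theorem 3.** *For graphs of diameter D with costs in [1, Δ],*

$$\mathrm{OPT}/\mathrm{LP}\le\frac{\Delta+1}{2}+6(\Delta-1)\sqrt{D/N}.$$

*There are planar graphs of diameter two, with costs in {1, Δ}, on which OPT/LP tends to (Δ+1)/2.*

The reduction also shows that two nonzero cost vectors with entries in {0, 1} suffice for NP-completeness (Corollary 1).

All proofs use the normalized costs b_r = (c_r − 1)/(Δ − 1), which lie in [0, 1]. If B denotes the objective (1) for these costs, then

$$F(T)=N(N-1)+(\Delta-1)B(T).\tag{3}$$

Define

$$w(a)=\sum_r b_r(a)\in[0,N],\qquad L(T,\rho)=\sum_r \operatorname{dist}_T(\rho,r).$$

**Lemma 1 (Change of root).** *Every spanning tree T and vertex ρ satisfy*

$$|B(T)-w(T^\rho)|\le L(T,\rho).\tag{4}$$

*If ρ is a centroid of T, then L(T, ρ) ≤ (N−1)(N+2)/4.*

*Proof.* The orientations T^r and T^ρ differ exactly on the path between r and ρ. Each reversed edge changes the b_r-cost by at most one. Summing over r gives (4).

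For a centroid, the components of T − ρ have sizes n_i ≤ N/2. Each contributes at most n_i(n_i+1)/2 ≤ n_i(N+2)/4 to L, and Σn_i = N − 1. ∎

## 2 Reduction

By (4), a tree can gain substantially from disagreement among the roots only if it has long paths. We construct graphs in which a satisfying assignment gives an almost spanning path, with almost all edge directions known in advance. For a formula far from satisfiable, every path will be short, whatever directions it uses.

A *block* is a connected simple graph with two terminals s, t and a set of *marked* edges, each with a prescribed forward direction. A *tour* is a simple path from s to t that traverses every marked edge forward. Other paths are simple and undirected, with arbitrary ends.

We use the following form of the PCP theorem [4, Proposition 2.1.2]. Consider formulas with three distinct variables in each clause and five occurrences of each variable. For some constant γ₀ > 0, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a γ₀ fraction of the clauses.

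Let R(·,·,·) require exactly one true literal. Replace each clause x ∨ y ∨ z by

$$R(\neg x,y_1,y_2),\qquad R(y,y_2,y_3),\qquad R(\neg z,y_3,y_4),$$

with four new variables. These three constraints can be satisfied exactly when the clause is true. We obtain M constraints, with at most five occurrences of each variable. In a yes-instance all can be satisfied. In a no-instance every assignment violates at least γM of them, where γ = γ₀/3. By taking disjoint copies, we may assume that M exceeds any required constant.

For each occurrence of a literal, make a *ladder*. It consists of two unmarked paths u₁u₂u₃ and v₁v₂v₃ and three marked rungs

$$u_1\to v_1,\qquad v_2\to u_2,\qquad u_3\to v_3.$$

Both of the following passages traverse all three rungs forward:

$$\text{I}:\ u_1v_1v_2u_2u_3v_3,\qquad\qquad \text{II}:\ u_3v_3v_2u_2u_1v_1.$$

Each variable and each constraint has a *gadget*, with its own entry vertex, its own exit vertex, and several routes between them.

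- A variable has one route for each truth value. The route visits, by passage I, the ladders of all occurrences that this value makes false.
- A constraint has one route for each of its three literals. The route visits that occurrence's ladder by passage II.

Unmarked edges, called *links*, join the entry, the successive passages and the exit of each route. A route without ladders is a single link. Thus each of the four corners of a ladder meets exactly one link.

Put the gadgets in any order. Add marked edges directed from s to the first entry, from each exit to the next entry, and from the last exit to t. Call the resulting block H. Its number m of marked edges satisfies 9M ≤ m ≤ 14M.

**Lemma 2 (Initial gap).** *In a yes-instance, H has a tour. In a no-instance, every path of H has at most (1−δ)m marked edges, for an absolute constant δ > 0.*

*Proof.* Given a satisfying assignment, follow the route of each variable's value and the route of each constraint's true literal. Every ladder is visited exactly once, so this is a tour.

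Now let P be a path that misses h marked edges. Call a ladder *good* if P contains its three rungs and has no end in it. Call an entry *good* if P contains its marked edge and does not end there. At most h + 2 ladders and entries are bad.

In a good ladder, u₂ and v₂ each meet exactly one unmarked edge of P. These two edges cannot lead to the same rung, since that would close a 4-cycle. Hence P contains one of the two passages and both of its links, and it contains neither link of the other passage.

Call a gadget *intact* if its entry and all its ladders are good. Then P uses exactly one link at the entry. By the preceding paragraph, it uses every link of that route and no link of the gadget's other routes. Give each intact variable the value of its used route, and set the other variables arbitrarily.

Suppose a constraint and its three variables are intact. In each of its ladders, passage II is used exactly when passage I is not, that is, exactly when the literal is true. Exactly one of its routes is used, so the constraint is satisfied.

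A bad ladder or entry prevents this argument for at most five constraints. In a no-instance we therefore have 5(h+2) ≥ γM ≥ γm/14. For large M this gives h ≥ δm with δ = γ/140. ∎

Call a vertex of a block *plain* if it is not a terminal and all its edges are marked.

**Lemma 3 (Amplified gap).** *Fix 0 < η < 1/3. Consider blocks with n ≥ 1/η vertices, of which at least (1−η)n are plain. It is NP-hard to distinguish those that have a tour from those in which every path has at most 2ηn vertices.*

*Proof.* Set H₁ = H. Obtain H_{k+1} from H by replacing each marked edge u → v with a copy of H_k, identifying its terminals s, t with u, v. Then H_k has m^k marked edges. A tour of H gives a tour of every H_k.

In a no-instance, let θ_k be the largest fraction of the marked edges of H_k lying on one path. Consider a path of H_{k+1}. Its part between the first and last vertices of H that it visits projects to a path of H. This part crosses at most (1−δ)m copies of H_k, each along a single path. The rest of the path lies in at most two copies. Hence

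$$\theta_{k+1}\le(1-\delta)\theta_k+\frac2m,\qquad\text{and so}\qquad \theta_k\le(1-\delta)^k+\frac{2}{\delta m}.$$

Choose a constant k, and take M large enough, so that θ_k + 2/m^k ≤ η. The number n₀ of vertices of H_k is polynomial in M.

Subdivide each marked edge with ⌈n₀/η⌉ new vertices, and mark the resulting edges in the same direction. This preserves tours. All new vertices are plain, and n₀ ≤ ηn.

In a no-instance, a path fully contains at most θ_k m^k of the subdivided edges and ends inside at most two more. It therefore has at most ηn new vertices and at most ηn old ones. ∎

*Proof of Theorem 1(a).* Fix an even q. Take q disjoint copies of a block from Lemma 3, with terminals s_i, t_i, and add the unmarked edges t_i s_{i+1}. Add a vertex o adjacent to all other vertices. The graph has N = qn + 1 vertices and diameter two.

For a marked edge u → v of block i, set

| position of the root r | b_r(u,v) | b_r(v,u) |
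|---|---|---|
| in a block j < i | 0 | 1 |
| in a block j > i | 1 | 0 |

Every edge at o other than os₁ has normalized cost one in both directions at every root. All remaining normalized costs are zero.

Suppose the block has a tour. Extend it to a spanning tree of the block, use that tree in each copy, and add os₁ and the edges t_i s_{i+1}. Roots in earlier blocks enter block i at s_i and orient its tour forward. Roots in later blocks enter at t_i and orient it backward. This tree has B = 0.

Suppose instead that every path of the block has at most 2ηn vertices, and let T be any spanning tree. The edges t_i s_{i+1} are bridges of G − o, so a path of G − o meets each block in at most one subpath. Every path starting at o thus has at most 2ηnq edges. Consequently

$$L(T,o)\le 2\eta(N-1)^2 .$$

Consider the arc of T^o entering a plain vertex of block i. If it comes from o, its w-cost is N. Otherwise it orients a marked edge of block i, and its w-cost is n(q−i) or n(i−1). Therefore

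$$w(T^o)\ge(1-\eta)n^2\sum_{i=1}^q\min(i-1,q-i)=\frac{(1-\eta)(1-2/q)}{4}(N-1)^2 .$$

By (4),

$$B(T)\ge\Big(\frac{(1-\eta)(1-2/q)}4-2\eta\Big)(N-1)^2.$$

Also (N−1)/N ≥ 1 − η. For a large enough constant q and a small enough constant η, we get B(T) > (1/4 − ε/(Δ−1))N(N−1). Equation (3) completes the proof. ∎

A single block determines how many roots are needed for hardness. With one nonzero cost vector, the problem asks for a minimum-cost arborescence, which can be found in polynomial time [5].

**Corollary 1.** *Suppose the cost vectors vanish at all but two roots.*

(a) *Deciding whether OPT = 0 is NP-complete for costs in {0, 1}.*

(b) *If the two remaining vectors have entries in [1, Δ], then the ratio (Δ+1)/2 is attainable in polynomial time on all connected graphs, and the ratio (Δ+1)/2 − ε is NP-hard.*

*Proof.* Take a block from Lemma 3. Let root s charge one for each backward marked arc and root t charge one for each forward marked arc. All other costs are zero. A spanning tree containing a tour has cost zero.

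In a no-instance, root a spanning tree at s. Each plain vertex has a marked parent edge, and at most 2ηn of these edges lie on the s–t path. Each of the others has the same orientation from s and t, so it costs one. The total is at least (1−3η)n > 0. Membership in NP is immediate, which proves (a).

Now replace the values 0, 1 by 1, Δ at s and t. The two cases have optimum 2(n−1) and at least 2(n−1) + (Δ−1)(1−3η)n, respectively. Small η gives the hardness in (b).

For the algorithm, take a minimum-cost arborescence for one of the two roots. The other root pays at most (Δ−1)(N−1) more than it does in an optimal tree, while OPT ≥ 2(N−1). ∎

## 3 Algorithms

A minimum-cost arborescence for w may be deep, and then (4) is too weak to give the threshold. We therefore shorten it. A *branching rooted at X* gives every vertex outside X an adjacent parent, so that following parents always leads to X.

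**Lemma 4 (Shortening).** *Let a graph have at most N vertices, all within distance d of a set X, and let h be a positive integer. In polynomial time, any branching rooted at X can be turned into one of depth at most d + h − 1 by changing at most dN/h parents.*

*Proof.* Group the vertices by their depth in the branching modulo h, and let Y be a smallest of the h groups. Then |Y| ≤ N/h. Fix a breadth-first forest from X. Let U consist of X and the vertices on the paths from X to Y in that forest.

Give the at most dN/h vertices of U ∖ X their breadth-first parents. From any vertex, following parents now reaches U within h − 1 steps. It then stays in U and reaches X within d more steps. ∎

Apply the lemma to a spanning arborescence A with root ρ, taking d = D and h = ⌈√(ND)⌉. The w-cost increases by at most N√(ND), and the new depth is at most 2√(ND). By (4), the resulting tree T satisfies

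$$B(T)\le w(A)+3N\sqrt{ND}.\tag{5}$$

*Proof of Theorem 1(b).* For every ρ, compute a spanning arborescence of minimum w-cost rooted at ρ [5], and shorten it as above. Return the best of these N trees.

Let T_* be optimal, and consider the run in which ρ is a centroid of T_*. Then w(A) ≤ w(T_*^ρ), so Lemma 1 and (5) give

$$B(T)\le B(T_*)+\frac{(N-1)(N+2)}4+3N\sqrt{ND}.$$

Since OPT ≥ N(N−1), equation (3) bounds the ratio by

$$1+(\Delta-1)\Big(\frac14+\frac1{2N}+\frac{3\sqrt{ND}}{N-1}\Big)\le\frac{\Delta+3}4+7(\Delta-1)\sqrt{D/N}.\qquad∎$$

If the diameter is linear in N, no spanning tree is shallow. In that case we approximately minimize the upper bound supplied by (4),

$$\Phi_\rho(T)=w(T^\rho)+L(T,\rho).$$

**Lemma 5 (Cost plus depth).** *Fix 0 < η < 1. Given any connected graph and a vertex ρ, one can find in polynomial time a spanning tree T with Φ_ρ(T) ≤ min Φ_ρ + 25√η N².*

*Proof.* **Clusters.** Form the breadth-first layers from ρ, and append one empty layer. Let ν_k count the layers with more than k vertices. Since Σ_{k≥1} ν_k ≤ N, comparison with the harmonic series gives an integer 1 ≤ k ≤ ⌈e^{1/η}⌉ with kν_k ≤ ηN.

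Call a layer *wide* if it has more than k vertices. A *slab* is a maximal run of layers each of which is wide or next to a wide layer. The slabs contain at most 3ν_k layers altogether, and the first and last layers of a slab are not wide. Let Z be the union of the slabs, and let X be the union of their first and last layers.

The *clusters* are the components of G[Z] and the single vertices outside Z. Every cluster in a slab meets the slab's first layer. So each slab, and each layer outside the slabs, contains at most k clusters. A vertex of Z ∖ X has all its neighbors in its own cluster.

**Small connecting trees.** In a slab with ℓ layers, classify the vertices by their breadth-first ancestor in the first layer. If a cluster C contains j classes, choose j − 1 edges that connect these classes. Add the breadth-first paths to the first layer from the ends of those edges and from all last-layer vertices of C.

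This gives a connected subgraph of G[C] containing X ∩ C. Let S_C be a spanning tree of that subgraph. The trees of the slab have at most 3kℓ edges in total. Over all slabs, they have at most 9kν_k ≤ 9ηN edges. For a cluster outside Z, let S_C be its single vertex.

**Two optimizations.** First compute a branching A of G[Z], rooted at X, of minimum w-cost.

Second, choose labels λ(C) ∈ {0, …, N}, with label zero for the cluster of ρ. For every other cluster C, choose an arc a_C entering C from a cluster with label λ(C) − 1. Minimize

$$\Psi=\sum_{C\not\ni\rho}\big(w(a_C)+|C|\lambda(C)\big).$$

Order the slabs and the remaining layers by distance from ρ. Each has N^{O(k)} choices of labels and arcs, and every constraint involves only one of them or two consecutive ones. Dynamic programming therefore minimizes Ψ in polynomial time.

We claim that every spanning tree T₀ satisfies

$$w(A)+\Psi\le\Phi_\rho(T_0).\tag{6}$$

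The arcs of T₀^ρ entering Z ∖ X form a feasible branching for the first problem. For the second, let a_C be the parent arc of a vertex of least depth in C. Its tail lies in a cluster of smaller least depth. These arcs therefore define feasible labels, and λ(C) is at most the depth of every vertex of C. Their heads lie outside Z ∖ X, so no arc is used in both solutions. This proves (6).

**Assembly.** In G[Z], every vertex is within distance 3ηN of X. Apply Lemma 4 to A with h = ⌈√η N⌉. The new branching A′ has depth at most 4√η N and cost at most w(A) + 3√η N².

Use all arcs a_C. Orient each S_C away from the head of a_C, or from ρ in its own cluster. Give every remaining vertex its parent in A′.

From a vertex of C, following parents reaches S_C within 4√η N steps. It then reaches ρ using λ(C) arcs between clusters and at most 9ηN edges of the connecting trees. Thus we have a spanning tree T, and

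$$\Phi_\rho(T)\le w(A)+\Psi+(3\sqrt\eta+9\eta)N^2+(4\sqrt\eta+9\eta)N^2 .$$

Together with (6), this proves the lemma. ∎

*Proof of Theorem 2.* Apply Lemma 5 for every ρ and return the best tree. When ρ is a centroid of an optimal tree T_*, Lemma 1 gives

$$B(T)\le\Phi_\rho(T)\le\Phi_\rho(T_*)+25\sqrt\eta N^2\le B(T_*)+\frac{(N-1)(N+2)}2+25\sqrt\eta N^2.$$

By (3), the ratio is at most (Δ+1)/2 + (Δ−1)(1/N + 50√η). Take η small, and use enumeration for bounded N. ∎

## 4 Martin's relaxation

*Proof of Theorem 3.* Let (x, z) be an optimal solution of (2), and put β = Σ_r b_r·z_r. The entries of x, and those of each z_r, sum to N − 1. Hence LP = N(N−1) + (Δ−1)β.

For a nonempty set S ⊆ V, the indegree equations at a root in S give x(E(S)) ≤ |S| − 1. So for ρ ∉ S, the total z_ρ-value of the arcs entering S is |S| − x(E(S)) ≥ 1. By Edmonds' theorem [5], these cut inequalities, nonnegativity and the indegree equations describe the convex hull of the spanning arborescences rooted at ρ.

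Let z̄ be the average of the N vectors z_ρ. It follows that some spanning arborescence A, at some root, has w(A) ≤ w·z̄.

Fix one orientation of each edge e. The N numbers z_r(e) lie in [0, x_e], so their mean absolute deviation from z̄(e) is at most x_e/2. The deviations on the reverse arc have the opposite signs. Since 0 ≤ b_r ≤ 1,

$$w\cdot\bar z-\beta=\sum_r b_r\cdot(\bar z-z_r)\le\sum_{e}\sum_r|\bar z(e)-z_r(e)|\le\frac{N(N-1)}2 .$$

By (5), some tree has B(T) ≤ β + N(N−1)/2 + 3N√(ND). This gives the upper bound.

For the examples, let q ≥ 4 be even. Take q wheels, each with q rim vertices, and identify their hubs. The graph is planar, has diameter two, and has N = q² + 1 vertices. Declare half the wheels clockwise and half counterclockwise. A rim vertex *prefers* the direction of its own wheel.

At a rim vertex r, assign normalized cost one to the following arcs of all other wheels: both orientations of each spoke, and each rim arc running against the preference of r. All other normalized costs are zero.

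In any spanning tree, an edge of a wheel has the same orientation from all roots outside that wheel. Whichever orientation this is, at least q(q/2−1) roots charge it. The tree has q² edges, so

$$B(T)\ge q^3(q/2-1).$$

Number each rim clockwise by the integers modulo q. In every wheel, let T_i^+ use only the spoke to vertex i and all rim edges except {i−1, i}. Let T_i^- use the same spoke and all rim edges except {i, i+1}. The two families have the same average edge vector x: it is 1/q on spokes and 1 − 1/q on rim edges.

For a clockwise root r, and for the hub, let z_r be the average of the orientations of the T_i^+ from r. For a counterclockwise root, use the T_i^- instead. This solves (2). Each root pays only for spokes, so β ≤ q³. Therefore

$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ge\frac{q^4+q^2+(\Delta-1)q^3(q/2-1)}{q^4+q^2+(\Delta-1)q^3}\longrightarrow\frac{\Delta+1}2 .\qquad∎$$

## 5 Verification, attribution and status

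The proofs rely on two external results: the gap version of satisfiability [4], and Edmonds' algorithm and polyhedral description for arborescences [5]. No computation is used as evidence.

The problem is Kaibel's [2]. Its NP-completeness and the uniform shift behind (3) come from [1], the closest earlier work. I know of no earlier approximation threshold or integrality gap for (1) with independent cost vectors in a bounded range.

Several techniques are borrowed.

- One-in-three satisfiability goes back to Schaefer [6], and the clause replacement is standard.
- The ladder is a version of the exclusive-or gadgets used in Hamiltonian cycle reductions, such as [7].
- Amplification by substitution follows the self-improvement argument of Karger, Motwani and Ramkumar for longest paths [8]. Stronger gaps are known for directed paths [9]. Lemma 3 is proved directly because it needs prescribed directions in the yes-case together with a bound on undirected paths in the no-case.
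- Grafting shortest paths onto a cheap tree is the idea behind shallow-light trees [10].
- Centroids are a standard tool for routing-cost trees [11].

The exact threshold for unrestricted graphs is not determined here. For costs in {1, 2, 3}, Theorems 1 and 2 place it between 3/2 and 2, assuming P ≠ NP. Any reduction giving a constant larger than 3/2 must use graphs of linear diameter. No hardness claim is made for complete graphs.

**AI assistance and review.** This manuscript was written by an AI system and has not been refereed.
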